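\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{defi}{Definition}
\newtheorem{theo}{Theorem}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\PP}{\mathbb{P}}

\title{SlateFree Revisited: a Short Proof of the\\ Decomposition of Slate-MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A recommender that displays $N$ out of $K$ items per step has up to $\binom{K}{N}$ actions in each state. The \texttt{SlateFree} theorem of Giovanidis replaces its Bellman equations, for both policy evaluation and optimality, by $K$ equations per state. We give a short proof that works on state values instead of $Q$ functions. Once the $Q$ functions are eliminated, the slate and item evaluation systems are the same equation. The item optimality equation is then squeezed between two slate equations that the optimal value already satisfies. The proof needs no auxiliary lemma and gives both directions of each equivalence. It also covers randomised optimal policies.
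\end{abstract}

\section{Introduction}
\label{sec:intro}

Video, music and news platforms show their users several items at once. Such a group of $N$ items, taken from a catalog of size $K$, is called a \textit{slate}. The slate influences what the user views next, so choosing slates over a session is a Markov Decision Process (MDP). Its action space is far too large for a table with one $Q$ value per slate.

\citet{slatefree} showed that one value per \textit{item} is enough, for any Markovian user. The cost and transitions of an item are defined by averaging over the slates that contain it. Theorem~1 of that paper states that the Bellman equations of a policy are equivalent to a system in these item quantities. Theorem~2 states the same for the optimality equations.

The original proof transforms the equations of the $Q$ functions. For evaluation, it divides by the frequency with which an item is recommended, and argues separately when this frequency is zero. For optimality, it specialises four marginal quantities to deterministic policies and proves a lemma for the items inside the chosen slate. The items outside the slate are handled by an informal appeal to optimality and a limit of vanishing frequencies. In both cases, only the passage from slates to items is written out.

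\textbf{Our contribution.} We prove both theorems by taking the vector of state values as the unknown.\\
(i) For evaluation, the two systems become the \textit{same} equation. Nothing is divided, so zero frequencies need no separate case, and the converse needs no further argument.\\
(ii) For optimality, we use twice that a minimum is at most an average. This one line replaces the analysis of deterministic policies, the lemma and the limit. It applies to every stationary optimal policy. A one-line uniqueness estimate supplies the converse.

One point of the original statement has to be made explicit. An item outside the optimal slate may be given any convex combination of slate costs, but its transitions are defined by conditioning on an event of probability zero. We allow every convex combination, and average the transitions with the same weights. With unrelated weights the statement is false, and we give the exact condition under which it holds.

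Section~\ref{sec:mdp} contains the whole proof. Section~\ref{sec:rl} draws two consequences for learning, and Section~\ref{sec:num} tests the hypotheses on small examples.

\textbf{Related literature.} Slate-MDPs were formulated by \citet{sunehag}. \citet{slateQ} decompose slate values into item values when the user's choice model is known and the outcome depends only on the consumed item. Their proof also rests on the linearity of the one-step look-ahead. Item frequencies appear as decision variables in \citet{soba}. The closest work is \citet{slatefree}, which contains the only earlier proof of the two theorems that we know of. The statements and the marginal quantities are due to that paper. So are two ingredients that we keep: averaging over the slates that contain an item, and counting each slate $N$ times.

Our other tools are classical. Passing between fixed points for $Q$ functions and for state values is treated in general by \citet[Props.~2.2 and 2.3 of the arXiv version]{ma}, and uniqueness comes from the usual contraction estimate \citep{puterman}. In multi-agent learning, averaging over the other components of a joint action underlies the independent learners of \citet{claus}. \citet{i2q,bql} show that one agent's equations give the optimal joint value when its action is completed in the best possible way. This is the analogue of Theorem~\ref{Th2} for one particular choice of weights. What we add is the arrangement of these tools that makes the proof short.

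\section{Decomposition of slate-MDPs}
\label{sec:mdp}

Let $\cS$ be a finite state space and $\cK$ a catalog of $K$ items. At state $s$ the feasible slates form a non-empty family $\cA(s)$ of $N$-element subsets of $\cK$, with $N\geq1$. Slate $\omega$ has cost $c(s,\omega)\in\mathbb{R}$ and leads to state $s'$ with probability $\PP[s'|s,\omega]$. The discount is $\lambda\in(0,1)$. A stationary policy $\pi$ draws slate $\omega$ at state $s$ with probability $\pi_s(\omega)$. Sums and minima run over $\omega\in\cA(s)$, $s'\in\cS$ and $j,k\in\cK$.

The \textit{look-ahead} of a vector $v\in\mathbb{R}^{\cS}$ is the table
\begin{equation}
\label{look}
Q^v(s,\omega):=c(s,\omega)+\lambda\sum_{s'}\PP[s'|s,\omega]\,v(s').
\end{equation}
In this notation, the Bellman equations of $\pi$ and the Bellman optimality equations are
\begin{align}
\label{slate-eval}
Q=Q^v,&\quad\text{where } v(s)=\sum_{\omega}\pi_s(\omega)\,Q(s,\omega),\\
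\label{slate-opt}
Q=Q^v,&\quad\text{where } v(s)=\min_{\omega}Q(s,\omega).
\end{align}
As in every finite discounted MDP, each has exactly one solution \citep[Ch.~6]{puterman}. For (\ref{slate-eval}) it is the state-action function $Q_\pi$, and $v$ is the value function $V_\pi$. For (\ref{slate-opt}) it is the optimal state-action function $Q_*$, and $v$ is the optimal value function $V_*$. We quote nothing else. A policy is \textit{optimal} if $V_\pi=V_*$, and then $Q_\pi=Q_*$.

\subsection{Item frequencies and marginals}
\label{sec:item}

Fix a stationary policy $\pi$. One definition covers all the item quantities.

\begin{defi}
\label{defi1}
The frequency of item $j$ at state $s$ is $r^\pi_{s,j}:=\sum_{\omega\ni j}\pi_s(\omega)$. A table $f(s,j)$ is a \emph{marginal} of a table $f(s,\omega)$ if
\begin{equation}
\label{marg}
r^\pi_{s,j}\,f(s,j)=\sum_{\omega\ni j}\pi_s(\omega)\,f(s,\omega),\qquad\forall s\in\cS,\ \forall j\in\cK.
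\end{equation}
The item cost $c^\pi(s,j)$, the item transition probability $\PP^\pi[s'|s,j]$ and the state-item function $Q_\pi(s,j)$ are marginals of $c(s,\omega)$, $\PP[s'|s,\omega]$ and $Q_\pi(s,\omega)$, respectively.
\end{defi}

These are Definitions~1--4 of \citet{slatefree}. There, $\PP^\pi[s'|s,j]$ is the probability of $s'$ given that the slate contains $j$, and (\ref{marg}) is the product rule for this conditional probability. Every slate has $N$ items, so $\sum_j r^\pi_{s,j}=N$.

We call $(s,j)$ a \textit{null pair} if $r^\pi_{s,j}=0$. At such a pair (\ref{marg}) reads $0=0$ and leaves the marginal free. As in (\ref{look}), the item look-ahead of $v$ is
\begin{equation}
\label{look-item}
q^v(s,j):=c^\pi(s,j)+\lambda\sum_{s'}\PP^\pi[s'|s,j]\,v(s').
\end{equation}

\subsection{Decomposed Bellman equations}

\begin{theo}
\label{Th1}
\textbf{[Evaluation; \citealp[Theorem~1]{slatefree}]}
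Let $\pi$ be any stationary policy, with arbitrary values of $c^\pi$ and $\PP^\pi$ at the null pairs. The slate equations (\ref{slate-eval}) are equivalent to
\begin{equation}
\label{item-eval}
q(s,j)=c^\pi(s,j)+\lambda\sum_{s'}\PP^\pi[s'|s,j]\left(\frac1N\sum_{k}r^\pi_{s',k}\,q(s',k)\right),\qquad\forall s\in\cS,\ \forall j\in\cK.
\end{equation}
That is, (\ref{item-eval}) has exactly one solution $q$. It is a marginal of the slate solution $Q_\pi$, and it returns that solution as $Q_\pi=Q^v$ with $v(s)=\frac1N\sum_k r^\pi_{s,k}\,q(s,k)$. If $c(s,\omega)=c(s)$, one can take $c^\pi(s,j)=c(s)$.
\end{theo}

\textit{Proof.} Relation (\ref{marg}) is linear in $f$, so $q^v$ is a marginal of $Q^v$ for every $v$. Summing (\ref{marg}) over $j$ counts each slate $N$ times, and gives
\begin{equation}
\label{key}
\frac1N\sum_{j}r^\pi_{s,j}\,q^v(s,j)=\sum_{\omega}\pi_s(\omega)\,Q^v(s,\omega).
\end{equation}
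The solutions of (\ref{item-eval}) are the tables $q^v$ for which $v$ equals the left side of (\ref{key}). The solutions of (\ref{slate-eval}) are the tables $Q^v$ for which $v$ equals the right side. This is the same condition on $v$, so in both cases it means $v=V_\pi$. Finally, a cost $c(s)$ is its own marginal. \qed

\subsection{Optimality equations}
\label{sec:opt}

When $r^\pi_{s,j}>0$, Definition~\ref{defi1} says that an item is a mixture of slates:
\begin{equation}
\label{mix}
c^\pi(s,j)=\sum_\omega\mu_{s,j}(\omega)\,c(s,\omega),\qquad
\PP^\pi[s'|s,j]=\sum_\omega\mu_{s,j}(\omega)\,\PP[s'|s,\omega],
\end{equation}
with the probability weights $\mu_{s,j}(\omega)=\pi_s(\omega)\mathbf{1}(j\in\omega)/r^\pi_{s,j}$. A minimum over items also involves the null pairs. There we use (\ref{mix}) with an \textit{arbitrary} probability vector $\mu_{s,j}$ on $\cA(s)$. This includes every convex combination of the slates that contain $j$. It also covers an item that lies in no feasible slate, such as the one being viewed. (Any of the null pairs may instead be dropped from the table, with no change to the proof.)

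\begin{theo}
\label{Th2}
\textbf{[Optimality; \citealp[Theorem~2]{slatefree}]}
Let $\pi$ be any stationary optimal policy, with arbitrary weights $\mu_{s,j}$ at the null pairs. The slate optimality equations (\ref{slate-opt}) are equivalent to
\begin{equation}
\label{item-opt}
q(s,j)=c^\pi(s,j)+\lambda\sum_{s'}\PP^\pi[s'|s,j]\,\min_{k}q(s',k),\qquad\forall s\in\cS,\ \forall j\in\cK.
\end{equation}
That is, (\ref{item-opt}) has exactly one solution, the marginal $q=q^{V_*}$ of $Q_*$ given by Theorem~\ref{Th1}. It satisfies $\min_j q(s,j)=V_*(s)$, so it returns $Q_*=Q^{V_*}$. Moreover, $q(s,j)=V_*(s)$ whenever $r^\pi_{s,j}>0$.

In particular, if $\pi$ always shows slate $\omega^*(s)$ at $s$, then $q(s,j)=V_*(s)$ and $c^\pi(s,j)=c(s,\omega^*(s))$ for all $j\in\omega^*(s)$. If $c(s,\omega)=c(s)$, then $c^\pi(s,j)=c(s)$ for all $j$.
\end{theo}

\textit{Proof.} By (\ref{mix}), each $q^v(s,j)$ is an average of the numbers $Q^v(s,\omega)$. A minimum is at most an average, so with (\ref{key}) we have, for every $v$,
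\begin{equation}
\label{squeeze}
\min_\omega Q^v(s,\omega)\ \leq\ \min_j q^v(s,j)\ \leq\ \frac1N\sum_j r^\pi_{s,j}\,q^v(s,j)\ =\ \sum_\omega\pi_s(\omega)\,Q^v(s,\omega).
\end{equation}
At $v=V_*=V_\pi$ both ends equal $V_*(s)$, by (\ref{slate-opt}) and (\ref{slate-eval}). Hence $\min_j q^{V_*}(s,j)=V_*(s)$, and $q^{V_*}$ solves (\ref{item-opt}). The average over items equals their minimum, so every item of positive frequency attains it. Any two solutions of (\ref{item-opt}) satisfy
\[
\|q-\tilde q\|_\infty\ \leq\ \lambda\max_{s'}\big|\min_k q(s',k)-\min_k\tilde q(s',k)\big|\ \leq\ \lambda\|q-\tilde q\|_\infty,
\]
so they coincide. The two formulas for the cost are instances of (\ref{mix}). \qed

\section{Consequences for decomposed Q-learning}
\label{sec:rl}

The proof is now complete. It also explains two features of the \texttt{SlateFree-Q} algorithm of \citet{slatefree}. We make no claim about the convergence of that algorithm.

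\textbf{The target of the updates.} After showing $\omega$ at $s$ and observing $s'$, the algorithm moves $q(s,j)$ towards $c(s,\omega)+\lambda\min_k q(s',k)$, for each $j\in\omega$. Suppose that the slates come from a fixed policy $\pi$, not necessarily optimal. For a fixed table $q$, the mean of this target given $s$ and $j\in\omega$ is the right side of (\ref{item-opt}).

The map $(Tv)(s):=\min_j q^v(s,j)$ is monotone and a $\lambda$-contraction. It has a unique fixed point $\bar v$, and $q^{\bar v}$ solves (\ref{item-opt}). The chain (\ref{squeeze}) holds for every policy, and gives $V_*\leq TV_*$ and $TV_\pi\leq V_\pi$. Iterating $T$ yields
\begin{equation}
\label{bracket}
V_*\ \leq\ \bar v\ \leq\ V_\pi.
\end{equation}

\textbf{Selecting the slate.} The algorithm exploits by showing the $N$ items of smallest value. In Theorem~\ref{Th2}, drop the items that lie in no feasible slate, and let each $\mu_{s,j}$ be supported on slates that contain $j$. Suppose that $\omega^*(s)$ is the only minimiser of $Q_*(s,\cdot)$, so that $\pi$ must show it at $s$. Its items have value $V_*(s)$. The value of any other item is an average of numbers strictly above $V_*(s)$. The rule therefore returns $\omega^*(s)$.

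\section{Numerical examples}
\label{sec:num}

All the examples have $\cK=\{1,2,3\}$, $N=2$ and $\lambda=1/2$, with the three slates feasible at every state.

\textit{A. Costs and transitions cannot be chosen independently.} Take two states $s$ and $z$. State $z$ is absorbing with cost $3$, so $V_*(z)=6$. At $s$, slate $\{1,2\}$ costs $1$ and stays, slate $\{1,3\}$ costs $0$ and moves to $z$, and slate $\{2,3\}$ costs $2$ and stays. Their $Q_*$ values are $2,3,3$, so $\omega^*(s)=\{1,2\}$ and $V_*(s)=2$. Give the null pair $(s,3)$ the cost of $\{1,3\}$ but the transitions of $\{2,3\}$. With $m=\min_jq(s,j)$, system (\ref{item-opt}) reads $q(s,1)=q(s,2)=1+m/2$ and $q(s,3)=m/2$. Thus $m=0$ and $q(s,1)=1\neq V_*(s)$.

In general, let $\pi$ be optimal and give the null pairs any costs and any transition distributions. Then the solution of (\ref{item-opt}) has $\min_jq(\cdot,j)=V_*$ if and only if $q^{V_*}(s,j)\geq V_*(s)$ at every null pair. This is necessary because such a solution equals $q^{V_*}$. It is sufficient because it is all that the first inequality of (\ref{squeeze}) requires of the null pairs at $v=V_*$.

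\textit{B. Ties between slates.} Take a single state, where $\{1,2\}$ and $\{1,3\}$ cost $0$ and $\{2,3\}$ costs $1$. Let $\omega^*=\{1,2\}$, and put all the weight of item $3$ on $\{1,3\}$. Every item has value $0=V_*$, in agreement with Theorem~\ref{Th2}. But picking two items of smallest value may produce the suboptimal slate $\{2,3\}$. So the selection rule of Section~\ref{sec:rl} can fail when the minimiser is not unique.

\textit{C. A policy that is not optimal.} Take a single state, where $\{1,2\}$ costs $0$ and the other two slates cost $1$. Under the uniform policy the item costs are $\frac12,\frac12,1$. Then $V_*=0$, $\bar v=1$ and $V_\pi=\frac43$. Both inequalities in (\ref{bracket}) are strict, so Theorem~\ref{Th2} does not extend to arbitrary policies.

{\small
\begin{thebibliography}{9}

\bibitem[Claus and Boutilier(1998)]{claus}
C.~Claus and C.~Boutilier.
The dynamics of reinforcement learning in cooperative multiagent systems.
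In \textit{AAAI}, 1998.

\bibitem[Giannakas et~al.(2020)]{soba}
T.~Giannakas, A.~Giovanidis, and T.~Spyropoulos.
SOBA: Session optimal MDP-based network friendly recommendations.
arXiv:2012.03776, 2020.

\bibitem[Giovanidis(2022)]{slatefree}
A.~Giovanidis.
SlateFree: a model-free decomposition for reinforcement learning with slate actions.
arXiv:2209.01876, 2022.

\bibitem[Ie et~al.(2019)]{slateQ}
E.~Ie, V.~Jain, J.~Wang, S.~Narvekar, R.~Agarwal, R.~Wu, H.-T.~Cheng, T.~Chandra, and C.~Boutilier.
SlateQ: A tractable decomposition for reinforcement learning with recommendation sets.
In \textit{IJCAI}, 2019. Extended version: arXiv:1905.12767.

\bibitem[Jiang and Lu(2022)]{i2q}
J.~Jiang and Z.~Lu.
I2Q: A fully decentralized Q-learning algorithm.
In \textit{NeurIPS}, 2022.

\bibitem[Jiang and Lu(2023)]{bql}
J.~Jiang and Z.~Lu.
Best possible Q-learning.
arXiv:2302.01188, 2023.

\bibitem[Ma and Stachurski(2019)]{ma}
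Q.~Ma and J.~Stachurski.
Dynamic programming deconstructed: Transformations of the Bellman equation and computational efficiency.
arXiv:1811.01940, version of December 2019.

\bibitem[Puterman(1994)]{puterman}
M.~L. Puterman.
\textit{Markov Decision Processes: Discrete Stochastic Dynamic Programming}.
Wiley, 1994.

\bibitem[Sunehag et~al.(2015)]{sunehag}
P.~Sunehag, R.~Evans, G.~Dulac-Arnold, Y.~Zwols, D.~Visentin, and B.~Coppin.
Deep reinforcement learning with attention for slate Markov decision processes with high-dimensional states and actions.
arXiv:1512.01124, 2015.

\end{thebibliography}
}

\end{document}
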